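# Randomized Methods Need Nearly min{√n, √κ} Exact Newton Systems for Quadratic Problems over the Semidefinite Cone

Claude

*Autonomous unpublished manuscript*

**Abstract** Interior proximal regularization and interior point methods replace a complementarity problem by equations, which are then solved through Newton systems. We determine, up to logarithmic factors, how many such systems are needed to minimize a convex quadratic with condition number at most $\kappa$ over the positive semidefinite matrices of order $n$. The Hessian $M$ is accessible only through products and exact solutions of systems with coefficient $M+D$, where the method may choose any positive semidefinite operator $D$. For large $m=\min\{n,\kappa\}$, we prove that every method, randomized or not, needs $\sqrt m/\log^{17}m$ systems in the worst case to reach constant accuracy. Hence the classical bounds for interior point and splitting methods are together optimal in this model, up to logarithmic factors. The nonnegative orthant and linear objectives are not covered.

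**Keywords** Semidefinite complementarity problem · Newton system · Lower complexity bound · Randomized method · Interior point method · Alternating direction method of multipliers

## 1 Introduction

For a variational inequality with conic constraints, each iteration of the alternating direction method of multipliers (ADMM) contains complementarity subproblems. On the orthant, the logarithmic-quadratic proximal (LQP) regularization of [1] turns these into equations. Li, Liao and Yuan [2] showed that the $O(1/t)$ ergodic rate survives when the equations are solved inexactly. They left open how the inner accuracy should be balanced against the remaining work. Since equations are usually solved by Newton steps, this leads to a question that does not depend on any particular algorithm: how many linear systems does it take to resolve a complementarity condition?

We study this question for a quadratic subproblem with condition number $\kappa$ over the semidefinite cone of order $n$. Up to logarithmic factors, splitting methods use $\sqrt\kappa$ systems [3, 4] and interior point methods use $\sqrt n$ systems [5].

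Published lower bounds do not exclude faster methods. Those in [6–8] concern particular classes of interior point methods. Those in [9–13] concern gradients or matrix-vector products, and those in [14, 15] concern a fixed iteration map. None allows a method to choose the weights in its linear systems arbitrarily. Moreover, the $\sqrt n$ bound has been beaten in related settings, by randomized reweighting for linear programs of low rank [16] and by adaptive steps for nonnegative quadratic programs with M-matrices [17].

We prove a lower bound of order $\min\{\sqrt n,\sqrt\kappa\}$, up to logarithmic factors. It holds for randomized methods that choose arbitrary positive semidefinite weights, receive exact solutions, and compute without limit between solves. To our knowledge, it is the first lower bound for such methods that matches the exponent $1/2$ of interior point theory. It also shows that no balance of inner and outer work gives a dimension-free residual rate $O(t^{-\alpha})$ with $\alpha>1$ on the semidefinite cone, where $t$ counts these systems.

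Section 2 gives the model and the main theorem. Section 3 contains the probabilistic tools and the hard instances. In Sect. 4 we prove a lower bound for a conceptual oracle, and in Sect. 5 we transfer it to exact Newton systems. Section 6 concludes.

## 2 Model and Motivation

Let $\mathbb S^n$ be the space of symmetric matrices, with the trace inner product and the Frobenius norm $\|\cdot\|$. Let $M$ be a self-adjoint operator on $\mathbb S^n$ with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, and let $Z\in\mathbb S^n$ with $\|Z\|\le1$. We seek the solution $X^*$ of

$$0\preceq X\ \perp\ M(X-Z)\succeq0. \tag{1}$$

Equivalently, $X^*$ minimizes $\|X-Z\|_M^2:=\langle X-Z,M(X-Z)\rangle$ over $X\succeq0$. This is the semidefinite counterpart of an ADMM subproblem with a quadratic objective, and of the projection in the correction step of [2, Algorithm 2].

**Definition 2.1** A *Newton query* consists of $R\in\mathbb S^n$ and a self-adjoint operator $V$ with $0\preceq V\preceq I$. Its answer is $(X,MX)$, where

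$$K(M)X=R,\qquad K(M):=VM+I-V. \tag{2}$$

A *method* knows $n$, $\kappa$ and $Z$. It chooses its queries and its output $\hat X$ as measurable functions of these data, the earlier answers and its own random numbers.

The choice $V=0$ gives a product with $M$. The choice $V=(I+D)^{-1}$ gives a system with coefficient $M+D$, for any $D\succeq0$. This covers ADMM with arbitrary penalty operators, and Newton steps for any smooth convex barrier or proximal term. Singular $V$ give the systems of semismooth Newton and active set methods.

We have $2K(M)=[I-(2V-I)(I-M)(I+M)^{-1}](I+M)$. Therefore (2) is uniquely solvable, and

$$\|K(M)^{-1}\|_{\rm op}\le2n\quad\text{if the spectrum of }M\text{ lies in }[1/n,n]. \tag{3}$$

Two classical methods reach $\|\hat X-X^*\|\le\varepsilon$ for $\varepsilon\le1/2$. Peaceman–Rachford splitting uses $O(\sqrt\kappa\log(\kappa/\varepsilon))$ queries [3, 4]. Path following with the barrier $-\log\det X-\log(2\sqrt{n\kappa}-\operatorname{tr}X)$ uses $O(\sqrt n\log(n\kappa/\varepsilon))$ queries [5]. Our main result matches the smaller of these bounds up to logarithmic factors.

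**Theorem 2.1** *There is an absolute constant $m_0$ with the following property. If $m:=\min\{n,\lfloor\kappa\rfloor\}\ge m_0$, then there is a probability distribution on the problems (1) under which every randomized method making at most $\sqrt m/\log^{17}m$ Newton queries satisfies*

$$\|\hat X-X^*\|>\max\{1,\|X^*\|/4\}$$

*with probability at least $1-2/m$.*

As in the classical constructions [9], the solution of a hard instance is a chain that can only be discovered link by link. Here the links are random rank-one matrices hidden in large random eigenspaces of $M$. We control what a method learns about them by truncated likelihood ratios, an approach used for planted eigenvectors in [11].

Two further devices deal with linear systems. First, we spread the eigenvalues of $M$ evenly on a logarithmic scale. Each system can then be solved to high accuracy by a polylogarithmic number of simpler operations. Second, we add a small Gaussian perturbation to $M$. This makes exact solutions essentially no more informative than inexact ones.

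## 3 Preliminaries

Until Sect. 5.3, $n$ is sufficiently large and $\kappa=n$. The letters $c,C$ denote positive absolute constants that may change from line to line. A probability is *negligible* if it is at most $n^Ce^{-n^{1/3}}$.

### 3.1 Basic Notation and Facts

Let $\mathbb S_0^n$ be the space of traceless symmetric matrices, and let $N:=n(n+1)/2-1$ be its dimension. We write $P_{\mathcal S}$ for the orthogonal projector onto a subspace $\mathcal S$. Set

$$L:=\lceil\log_2n\rceil,\quad T:=\lfloor\sqrt n/L^7\rfloor,\quad p:=2T+2,\quad k_0:=\lfloor\sqrt n/L^5\rfloor,$$

$$\theta:=\frac1{L^2\sqrt n},\quad\omega_0:=4\sqrt L\,\theta,\quad\delta:=n^{-10},\quad\gamma:=\frac1{10T}.$$

We use four standard facts. In the first two, $x$ lies on the unit sphere of $\mathbb R^d$ and $d$ is large.

**(F1)** Let $x$ be uniform. Then $\mathbb Ee^{a^Tx}\le e^{\|a\|^2/(2d)}$, and $\mathbb Ee^{(d-3)(a^Tx)^2/2}\le\sqrt d$ if $\|a\|\le1$. A Euclidean ball of radius $\rho<1$ has probability at most $\rho^{d-1}$. It has probability at least $\rho^{d-1}/d$ if its center is on the sphere and $\rho\le1/d$.

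**(F2)** Let $\mu_B$ have density proportional to $\exp(\frac d2x^TBx)$, where $B$ is symmetric and $\|B\|_{\rm op}\le1/8$. Under $\mu_B$, every 1-Lipschitz function $F$ satisfies $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2/d}$. This follows from the Bakry–Émery criterion [18], since the curvature is at least $d-2-d/4\ge d/2$.

**(F3)** Let $O$ be a uniformly distributed isometry between two Euclidean spaces of equal dimension. Adaptively chosen products with $O$ and its adjoint determine $O$ on a subspace. Given these products, the restriction of $O$ to the orthogonal complement is again uniform. This follows from invariance by induction; compare [12].

**(F4)** In a space of dimension at most $N$, let $\mathcal F$ be a uniformly random subspace, and let $\mathcal W$ be a fixed subspace with $\dim\mathcal W\ge\dim\mathcal F+N/(3L)$. Except with negligible probability, $\|P_{\mathcal W}x\|\ge c\|x\|/L$ for all $x\in\mathcal F$. To see this, write $\mathcal F$ as the range of a Gaussian matrix and apply the bounds on extreme singular values in [19].

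For a unit vector $v\in\mathbb R^n$, define

$$\phi(v):=\frac{vv^T-I/n}{\sqrt{1-1/n}}\in\mathbb S_0^n.$$

Let $v_1,\dots,v_p$ be a uniformly rotated family of unit vectors with pairwise inner products $n^{-1/2}$. The matrices $\phi(v_i)$ are then orthonormal. Let $\pi$ be the law of one $v_i$ given all the others. Under $\pi$,

$$v_i=v^0+rx,\qquad\|v^0\|^2=1-r^2\le p/n, \tag{4}$$

where $v^0$ is fixed and $x$ is uniform on the unit sphere of a subspace orthogonal to $v^0$, of dimension $d=n-p+1$.

Put $\nu:=N-2k_0-3$. For $W\in\mathbb S_0^n$, let $\pi_W$ be the law with density proportional to $e^{\nu\langle W,\phi(v)\rangle}$ with respect to $\pi$. The first lemma says that a tilt with small operator norm has little effect in directions orthogonal to it.

**Lemma 3.1** *Let $W,Q\in\mathbb S_0^n$ satisfy $\|W\|\le\omega_0$, $\|W\|_{\rm op}\le C\omega_0/\sqrt n$, $\|Q\|=1$ and $\langle W,Q\rangle=0$. Then*

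$$\pi_W\big(\langle Q,\phi(v)\rangle\ge\theta/6\big)\le\exp(-c\sqrt n/L^3).$$

*Proof* We first show that, for $B\in\mathbb S^d$ with $\|B\|_{\rm op}\le2/L$,

$$\Big\|d\,\mathbb E_{\mu_B}xx^T-I-\Big(B-\frac{\operatorname{tr}B}dI\Big)\Big\|\le\frac CL\|B\|. \tag{5}$$

Assume $B=\operatorname{diag}(b_1,\dots,b_d)$, so that $\mathbb Exx^T$ is diagonal. Integration by parts along rotations of the $(i,j)$ plane gives

$$\mathbb E[(x_i^2-x_j^2)h]=d(b_i-b_j)\,\mathbb E[x_i^2x_j^2h] \tag{6}$$

for $h=1$ and for $h=x_k^2$ with $k\ne i,j$.

By (F2), $\mathbb Ex_i^4\le C/d^2$ and $\mathbb Ex_i^6\le C/d^3$. Thus (6) with $h=x_k^2$ shows that the numbers $\mathbb Ex_i^2x_j^2$, $i\ne j$, differ from each other by at most $C/(Ld^2)$. Their sum is $1-O(1/d)$, so each equals $(1+O(1/L))/d^2$.

Put $\zeta_i:=d\,\mathbb Ex_i^2-b_i$. Then (6) with $h=1$ gives $|\zeta_i-\zeta_j|\le C|b_i-b_j|/L$. Squaring and summing over all pairs proves (5).

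Now let $B\in\mathbb S^n$, and let $B'$ be its compression to the subspace in (4). Define

$$\Psi(B):=\log\mathbb E_\pi\exp\Big(\frac d{2r^2}v^TBv\Big),\qquad\Psi_0(B):=\log\mathbb E_\pi\exp\Big(\frac d2x^TB'x\Big).$$

Suppose $\|B\|_{\rm op}\le2/L$. The two exponents differ by a constant of size $O(p)$ and a linear function of $x$ with Lipschitz constant $O(\sqrt{np})$. This linear function has mean zero under $\mu_{B'}$. By (F2) and Jensen's inequality, $|\Psi(B)-\Psi_0(B)|\le Cp$.

Choose $B$ to be the multiple of $W$ for which $\frac d{2r^2}v^TBv=\nu\langle W,\phi(v)\rangle$. Then $\|B\|\le C\sqrt nL^{-3/2}$ and $\|B\|_{\rm op}\le CL^{-3/2}\le1/L$. Since $Q$ is traceless and orthogonal to $B$,

$$|\operatorname{tr}Q'|\le\sqrt p,\qquad|\langle Q',B'\rangle|\le\|B-B'\|\le\sqrt{2p}\,\|B\|_{\rm op}.$$

By (5), the derivative of $s\mapsto\Psi_0(B+sQ)$ on $[0,1/L]$ is at most $C(\sqrt p+\|B\|/L)$. Hence

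$$\Psi(B+Q/L)-\Psi(B)\le C(p+\|B\|/L^2)\le C\sqrt nL^{-7/2}.$$

On the event in the lemma, $\frac d{2r^2L}v^TQv\ge\sqrt n/(20L^3)$. Markov's inequality completes the proof. □

### 3.2 The Key Lemma

Let $O:\mathbb R^N\to\mathbb S_0^n$ be a uniform isometry independent of the $v_i$. Put $\psi_i:=Oe_i$ and

$$\mathcal E_i:=\{\|\psi_i-\phi(v_i)\|\le\delta\},\qquad i=1,\dots,p.$$

From now on $(v_1,\dots,v_p,O)$ has the law $\mathbb P$ obtained by conditioning on all the events $\mathcal E_i$.

Fix $i\le p$. An *observer* for $i$ is a randomized procedure that is given $(v_j,\psi_j)$ for all $j\ne i$, $j\le p$. It makes at most $k_0$ queries, each producing unit vectors $a_l\in\mathbb R^N$ and $G_l=Oa_l$.

- In a *forward* query it chooses $a_l$, orthogonal to the earlier $a$'s and to the $e_j$ with $j\ne i$, $j\le p$.
- In a *backward* query it chooses $G_l$, orthogonal to the earlier $G$'s and to the given $\psi_j$.

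The observer thus knows

$$w_l:=a_l^Te_i=\langle G_l,\psi_i\rangle,\qquad\omega:=\Big(\sum_lw_l^2\Big)^{1/2},\qquad W:=\sum_{l\ \rm forward}w_lG_l.$$

When it stops, it names a subspace $\mathcal S\subset\mathbb S_0^n$ of dimension at most $k_0$, orthogonal to all forward $G_l$. It also names an orthogonal projector $P$ on $\mathbb S_0^n$ of rank at least $N/(2L)$.

**Lemma 3.2** *For every observer, except with negligible probability, $\omega\le\omega_0$ implies*

$$\text{(a)}\ \ \|P_{\mathcal S}\psi_i\|\le\theta/2,\qquad\text{(b)}\ \ \|P\psi_i\|^2\ge1/(4L).$$

*Proof* Let $\mathbb Q$ be the law conditioned only on the events $\mathcal E_j$, $j\ne i$, so that $\mathbb P=\mathbb Q(\cdot\mid\mathcal E_i)$. Let $\tau$ denote everything the observer has seen, and write $\phi:=\phi(v_i)$. Under $\mathbb Q$ and given $\tau$, the vector $v_i$ has law $\pi$ and is independent of $O$.

*Step 1: the likelihood ratio.* Under $\mathbb Q$ and given all the $v_j$, the law of $(\psi_j)_{j\ne i}$ is invariant under isometries fixing every $\phi(v_j)$, $j\ne i$. Hence $\mathbb E\langle\psi_j,\phi\rangle^2\le\delta^2/(N-p)$. With probability at least $1/2$, therefore,

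$$\sum_{j\ne i}\langle\psi_j,\phi\rangle^2\le4p\delta^2/N.$$

In that case $\mathcal E_i$ holds whenever $\psi_i$ lies within $\delta\sqrt{1-8p/N}$ of the normalized projection of $\phi$ onto $\{\psi_j:j\ne i\}^\perp$. By (F1),

$$\mathbb Q(\mathcal E_i)\ge\delta^{N-p}e^{-Cp}/(2N)\ge\delta^N.$$

Given $\tau$, the matrix $\psi_i-\sum_lw_lG_l$ is uniform on a sphere of radius $\sqrt{1-\omega^2}$ and dimension at least $N-2k_0$. Note that $N\omega_0^4$ and $k_0\omega_0^2$ tend to zero. So (F1) gives, for $\omega\le\omega_0$,

$$\frac{\mathbb Q(\mathcal E_i\mid\tau,v_i)}{\mathbb Q(\mathcal E_i)}\le\delta^{-2k_0}(1-\omega^2)^{-N/2}\le e^{Ck_0L+\nu\omega^2/2}. \tag{7}$$

Let $\mathcal H\subset\{\omega\le\omega_0\}$ be an event determined by $(\tau,v_i)$. Then (7) yields

$$\mathbb P(\mathcal H)\le e^{Cn/L^3}\,\mathbb Q(\mathcal H). \tag{8}$$

*Step 2: a sharper comparison.* Since $\langle W,\psi_i\rangle=\|W\|^2$, the left side of (7) vanishes unless $|\langle W,\phi\rangle-\|W\|^2|\le\delta$. It is therefore at most $e^{Ck_0L}\Lambda$, where

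$$\Lambda:=\exp\big(\nu\omega^2/2+\nu\langle W,\phi\rangle-\nu\|W\|^2\big).$$

A forward query multiplies $\Lambda$ by $\exp(\nu w_l\langle G_l,\phi\rangle-\nu w_l^2/2)$, with $w_l$ fixed before the query. A backward query multiplies it by $\exp(\nu w_l^2/2)$. By (F1) and (F3), the conditional $\mathbb Q$-means of these factors are at most $1$ and $\sqrt N$, respectively. Thus $\mathbb E_{\mathbb Q}\Lambda\le N^{k_0}$.

For fixed $\tau$, the measure $\Lambda\,d\pi$ is a multiple of $\pi_W$. Writing $\mathcal H_\tau$ for the section of $\mathcal H$ at $\tau$, we obtain

$$\mathbb P(\mathcal H)\le e^{C\sqrt n/L^4}\sup_\tau\pi_W(\mathcal H_\tau). \tag{9}$$

*Step 3: proof of (a).* Fix unit vectors $\beta\in\mathbb R^{k_0}$ and $u\in\mathbb R^n$. By (F1) and (F3), the sum $\sum_{l\ \rm forward}\beta_lu^TG_lu$ is subgaussian under $\mathbb Q$, with variance proxy $1/\nu$. A union bound over nets of sizes $5^{k_0}$ and $9^n$ gives

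$$\|W\|_{\rm op}\le C\omega/\sqrt n$$

except with $\mathbb Q$-probability $e^{-n}$. By (8), the part of this exceptional event on which $\omega\le\omega_0$ has negligible $\mathbb P$-probability.

If (a) fails, then $\|P_{\mathcal S}\phi\|\ge\theta/3$. So $\langle Q,\phi\rangle\ge\theta/6$ for some $Q$ in a $\frac12$-net of the unit sphere of $\mathcal S$. This net has at most $5^{k_0}$ elements, all orthogonal to $W$. Lemma 3.1 and (9) bound the remaining probability by $\exp(C\sqrt n/L^4-c\sqrt n/L^3)$, which is negligible.

*Step 4: proof of (b).* If $u$ is uniform on the unit sphere of $\mathbb R^n$, then $\mathbb E\langle Q,\phi(u)\rangle^2=\|Q\|^2/N$ for all $Q\in\mathbb S_0^n$. By (4), $u$ can be coupled with $v_i$ so that $\mathbb E\|u-v_i\|^2\le Cp/n$. Hence $\mathbb E_\pi\|P\phi\|^2\ge(1-o(1))/(2L)$.

The function $\|P\phi\|$ is 3-Lipschitz in $x$. By (F2), $\|P\phi\|^2\ge1/(3L)$ except with $\pi$-probability $e^{-cn/L}$. Now (b) follows from (8) and $\|\psi_i-\phi\|\le\delta$. □

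### 3.3 Framework of the Lower Bound

For $k=0,\dots,T$, call the pair of indices $\{2k+1,2k+2\}$ *link $k$*, and put

$$\xi_k:=\frac{\psi_{2k+1}-\psi_{2k+2}}{\sqrt2},\qquad\eta_k:=\frac{\psi_{2k+1}+\psi_{2k+2}}{\sqrt2}.$$

Divide the columns $Oe_{p+1},\dots,Oe_N$ into $L$ fixed groups whose sizes differ by at most one. Let $E_s$ be the span of group $s$, enlarged as follows:

- to $E_1$ add $\eta_T$ and $\xi_k+\eta_{k-1}$ for $1\le k\le T$;
- to $E_L$ add $\xi_0$ and $\xi_k-\eta_{k-1}$ for $1\le k\le T$.

These spaces form an orthogonal decomposition of $\mathbb S_0^n$. Write $P_s:=P_{E_s}$. Let $\gamma=\lambda_1<\dots<\lambda_L=1/\gamma$ be a geometric progression; its ratio is at most 2. Define

$$M_0:=\sum_{s=1}^L\lambda_sP_s\ \text{ on }\mathbb S_0^n,\qquad M_0I:=I,\qquad Z:=\xi_0/\sqrt2.$$

The next theorem reduces the lower bound to showing that the output is nearly orthogonal to the late links.

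**Theorem 3.1** *Let $M$ be self-adjoint with $\|M-M_0\|_{\rm op}\le n^{-5}$. Then $\|X^*-Z\|_M\le1/3$ and $\|X^*\|\le1.1\sqrt T$. If*

$$|\langle\hat X,\psi_i\rangle|\le\omega_0\|\hat X\|\quad\text{for all }i\text{ in links }k>T/2, \tag{10}$$

*then $\|\hat X-X^*\|\ge\sqrt T/3$.*

*Proof* Consider the feasible matrix $(1-1/n)^{-1/2}\sum_{k=0}^Tv_{2k+1}v_{2k+1}^T$. Its component along $I$ has squared norm $(T+1)^2/(n-1)=o(1)$. Its traceless part is within $p\delta$ of $\sum_k\psi_{2k+1}$, which belongs to $Z+E_1$. Its squared $M$-distance from $Z$ is therefore at most $\gamma(T+1)+o(1)=0.1+o(1)$.

It follows that $U:=X^*-Z$ satisfies $\|U\|_M\le1/3$ and $\|U\|_{M_0}\le1/3$. Hence

$$\|X^*\|\le1.1\sqrt T,\qquad\operatorname{tr}X^*\le\sqrt n/3,\qquad\|P_LU\|\le\sqrt\gamma/3.$$

Since $X^*\succeq0$, every $i\le p$ satisfies

$$\langle X^*,\psi_i\rangle\ge-\frac{\operatorname{tr}X^*}{n-1}-\delta\|X^*\|\ge-\frac1{\sqrt n}.$$

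Now write

$$\xi_k=\Big[\xi_0+\sum_{l=1}^k(\xi_l-\eta_{l-1})\Big]+\sqrt2\sum_{l=0}^{k-1}\psi_{2l+2}.$$

The bracket lies in $E_L$, has squared norm $2k+1$, and has inner product $1/\sqrt2$ with $Z$. Thus

$$\langle X^*,\xi_k\rangle\ge\frac1{\sqrt2}-\frac{\sqrt{(2T+1)\gamma}}3-\frac{\sqrt2\,T}{\sqrt n}\ge\frac12\qquad(0\le k\le T).$$

Suppose $\|\hat X-X^*\|<\sqrt T/3$. Then $\|\hat X\|\le2\sqrt T$, and (10) gives $\langle\hat X,\xi_k\rangle=o(1)$ for $k>T/2$. So $\|\hat X-X^*\|\ge(\frac12-o(1))\sqrt{T/2}>\sqrt T/3$, a contradiction. □

## 4 The First Oracle

We first treat a conceptual oracle to which Lemma 3.2 applies directly.

### 4.1 Spectral Queries

A *spectral query* is a matrix $X\in\mathbb S_0^n$, and its answer is $(P_1X,\dots,P_LX)$. One such query suffices to apply any function of $M_0$ to a matrix. Let $\mathcal T_j$ be the span of the answers to the first $j$ queries. This space is invariant under $M_0$.

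At time $j$, that is, after $j$ queries, a *spectral method* is also told the $\psi_i$ of links $0,\dots,j+1$. In particular, it knows $Z$. The indices in the later links are called *hidden at time $j$*.

If $i$ is hidden at time $j\le T/3$, an observer for $i$ can run the method up to and including the choice of query $j+1$. Indeed, the matrices $O^*P_sO$ are deterministic. So each spectral query costs at most one backward and $L$ forward queries, and $(L+1)(T/3+1)\le k_0$. After $l$ spectral queries, the observer knows $O^*$ on

$$\mathcal G_l:=\mathcal T_l+\operatorname{span}\{\psi_{i'}:i'\ne i,\ i'\le p\},$$

and $\omega=\|P_{\mathcal G_l}\psi_i\|$.

### 4.2 Lower Bound

Let $\mathcal P:=\operatorname{span}\{\psi_1,\dots,\psi_p\}$. For $X\in\mathbb S_0^n$, write $\bar X$ for its component orthogonal to $\mathcal P$. This operation commutes with every $P_s$.

**Theorem 4.1** *For every spectral method, the following holds except with negligible probability. For all $j\le T/3$ and all $i$ hidden at time $j$,*

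$$|\langle X,\psi_i\rangle|\le\omega_0\|\bar X\|\qquad\text{for all }X\in\mathcal T_j. \tag{11}$$

*Proof* Subtract an element of $\mathcal T_{l-1}$ from query $l$ to obtain a matrix $U_l$ with $\bar U_l\perp\mathcal T_{l-1}$. The matrices $P_sU_l$ with $l\le j$ span $\mathcal T_j$, and the matrices $P_s\bar U_l$ are mutually orthogonal.

Given all $v_i$ and $\psi_i$, the remaining columns of $O$ are uniform. By (F2) and (F3), we may therefore assume

$$\|P_s\bar U_l\|^2\ge\|\bar U_l\|^2/(2L)\quad\text{for all }s,l. \tag{12}$$

We prove (11) by induction on $j$, together with

$$\sum_{l\le j}\frac{\langle U_l,\psi_i\rangle^2}{\|\bar U_l\|^2}\le\theta^2\quad\text{for all }i\text{ in links }k\ge j+1. \tag{13}$$

Here $0/0:=0$, and a positive number divided by zero is $+\infty$. For $j=0$, (13) is trivial.

*From (13) to (11).* Let $i$ belong to link $k\ge j+2$. The matrices $P_s\psi_i$ are mutually orthogonal and have norm at most one. They lie in the span of the at most six $\psi_{i'}$ of links $k-1,k,k+1$. Summing over these $i'$, we have

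$$\sum_s\langle P_sU_l,\psi_i\rangle^2\le\sum_{i'}\langle U_l,\psi_{i'}\rangle^2.$$

By (12) and (13),

$$\sum_{l\le j}\sum_s\frac{\langle P_sU_l,\psi_i\rangle^2}{\|P_s\bar U_l\|^2}\le12L\theta^2\le\omega_0^2.$$

The Cauchy–Schwarz inequality gives (11).

*From (11) at time $j$ to (13) at time $j+1$.* Let $i$ be hidden at time $j$. Stop the observer for $i$ just after query $j+1$ has been chosen. Let $\mathcal S$ be the span of all its backward query matrices, including the one it would submit next. This space is orthogonal to the forward $G_l$.

By (11) we have $\omega\le\omega_0$. Lemma 3.2 then gives $\|P_{\mathcal S}\psi_i\|\le\theta/2$, except with negligible probability.

For $l\le j+1$, put $\chi:=\langle U_l,\psi_i\rangle$ and $\psi^\perp:=\psi_i-P_{\mathcal G_{l-1}}\psi_i$. The backward query belonging to spectral query $l$ is the normalization of $\bar U_l+\chi\psi^\perp$. It is omitted if this matrix vanishes, in which case $\chi=0$. The two summands are orthogonal, so the inner product of this query with $\psi_i$ is

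$$w=\frac{\chi\|\psi^\perp\|^2}{\sqrt{\|\bar U_l\|^2+\chi^2\|\psi^\perp\|^2}}.$$

Since $\|\psi^\perp\|^2\ge1-\omega_0^2$ and $|w|\le\theta/2$, it follows that $\chi^2\le2w^2\|\bar U_l\|^2$. Summing over $l$ proves (13).

A union bound over $i$ and $j$ completes the proof. □

## 5 The Second Oracle

We now simulate Newton queries by spectral queries, first approximately and then exactly in distribution, up to a small error in total variation.

### 5.1 Inexact Newton Queries

The preconditioner below is that of alternating direction iterations. The use of rotational invariance to control such iterations is familiar from message passing methods [20].

**Proposition 5.1** *Fix $c_1>0$. At any time $j\le T/3$, a spectral method can solve a system $K(M_0)X=R$ of its choice with error at most $n^{-c_1}\|R\|$, using $O(L^9)$ further spectral queries. The probability of failure is negligible.*

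*Proof* *Step 1: elimination.* By (3), replacing $V$ with $(1-\epsilon)V+\epsilon I$ causes an acceptable error when $\epsilon$ is a sufficiently small power of $n$. The system then has coefficient $M_0+D_0$, where $D_0\succeq0$. All operators in the following reduction have polynomially bounded norms.

The method knows $M_0$ on the invariant subspace

$$\mathcal K:=\mathcal T_j+\operatorname{span}\{I,\xi_0,\eta_0,\dots,\xi_j,\eta_j,\xi_{j+1}\}.$$

Eliminating the component in $\mathcal K$ leaves a system on $\mathcal K^\perp$ with coefficient $M_0+D$, where $D\succeq0$ is a known Schur complement. Put $E_s':=E_s\cap\mathcal K^\perp$. Each of these spaces has dimension at least $N/(2L)$. We write $E'_{\le h}$ and $E'_{\ge h}$ for the corresponding direct sums.

*Step 2: choice of a scale.* Let $h\le L$ be the least index such that $D$ has at least $\dim E'_{\ge h+1}$ eigenvalues in $[0,\lambda_h]$. Let $P^-$ be the spectral projector of $D$ for this interval. If $h\ge2$, let $P^+$ be its spectral projector for $(\lambda_{h-1},\infty)$. By minimality of $h$, $\operatorname{rank}P^+\ge\dim E'_{\le h-1}$.

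We claim that, except with negligible probability,

$$\|X\|\le CL^2\|P^+X\|\ \text{ on }E'_{\le h-2},\qquad\|X\|\le CL^2\|P^-X\|\ \text{ on }E'_{\ge h+2}. \tag{14}$$

Let $(E',P)$ be either pair, with $E'\ne\{0\}$. Then $\operatorname{rank}P\ge\dim E'+N/(2L)$ and $P\mathcal K=0$.

For a hidden index $i$, apply Lemma 3.2 with this $P$. Take for $\mathcal S$ the projection of $\operatorname{span}\{P\psi_{i'}:i'\ne i\}$ onto the orthogonal complement of the forward $G_l$. Theorem 4.1 gives $\omega\le\omega_0$, so

$$\langle\psi_i,P\psi_i\rangle\ge\frac1{4L},\qquad\sum_{i'\ne i}\langle\psi_i,P\psi_{i'}\rangle^2\le4\omega_0^2. \tag{15}$$

Write $X\in E'$ as $X=X_f+P_{\mathcal K^\perp}X_p$, where $X_f\in E'\cap\mathcal P^\perp$ and $X_p\in\mathcal P$. We can choose $X_p$ in the span of $\eta_T$ and the $\xi_k+\eta_{k-1}$ with $k\ge j+2$, or in the span of the $\xi_k-\eta_{k-1}$ with $k\ge j+2$.

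In both cases the part $X_h$ of $X_p$ on hidden indices satisfies $\|X_h\|^2\ge\|X_p\|^2/2$. By (15),

$$\langle X_h,PX_p\rangle\ge\Big(\frac1{8L}-2\omega_0\sqrt p\Big)\|X_p\|^2.$$

Hence $\|X_p\|\le CL\|PX_p\|$.

Given the $\psi_i$ and the past, $E'\cap\mathcal P^\perp$ is a uniform subspace of $(\mathcal K+\mathcal P)^\perp$ by (F3). Apply (F4) with $\mathcal W:=\operatorname{range}P\cap\mathcal P^\perp$. Since $P_{\mathcal W}X=P_{\mathcal W}X_f$, we get $\|X_f\|\le CL\|PX\|$. Together with $PX_p=PX-PX_f$, this proves (14).

*Step 3: conditioning.* Divide $M_0$ and $D$ by $\lambda_h$, and define on $\mathcal K^\perp$

$$S:=(D+I)^{-1}(M_0+D)(M_0+I)^{-1}.$$

For a unit vector $z$, put $x:=(M_0+I)^{-1}z$, $y:=M_0x$ and $e:=Sz$. Then $x+y=z$ and $y-e=-D(x-e)$. Therefore

$$\langle x,M_0x\rangle+\langle x-e,D(x-e)\rangle=\langle e,z\rangle-\|e\|^2. \tag{16}$$

It follows that $\|e\|\le1$, and that both terms on the left are at most $\|e\|$.

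Consecutive eigenvalues of $M_0$ have ratio at most 2. Consequently the following vectors all have norm at most $C\sqrt{\|e\|}$:

- the component of $x$ outside $E'_{\le h-2}$, and $P^+x$ if $h\ge2$;
- the component of $y$ outside $E'_{\ge h+2}$, and $P^-y$.

By (14), $1\le\|x\|+\|y\|\le CL^2\sqrt{\|e\|}$. So the singular values of $S$ lie in $[cL^{-4},1]$.

Thus $O(L^9)$ terms of the series $S^{-1}=\sum_{k\ge0}(I-S^*S)^kS^*$ give any prescribed inverse polynomial accuracy. Each product with $S$ or $S^*$ costs one spectral query. Finally, $(M_0+D)^{-1}=(M_0+I)^{-1}S^{-1}(D+I)^{-1}$. □

### 5.2 Exact Newton Queries

Let $\Gamma$ be a standard Gaussian element of the space of self-adjoint operators on $\mathbb S^n$, with respect to the Hilbert–Schmidt norm. Its norm is at most $n^3$, except with probability $e^{-n}$.

**Proposition 5.2** *There is an absolute constant $c_1\ge9$ such that the following holds with $\sigma:=n^{-c_1}$. For every method making $t\le n$ Newton queries, there is a simulator that uses $O(t)$ products with $M_0$ and $O(t)$ solutions of systems $K(M_0)X=R$ with error at most $\sigma\|R\|$. For every fixed $M_0$ with spectrum in $[n^{-1/2},n^{1/2}]$, the simulated run is within total variation distance $1/n$ of the run with exact answers for $M:=M_0+\sigma\Gamma$.*

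*Proof* In this proof, *small* means at most $\sigma n^C$, with $C$ independent of $c_1$. Two laws are *close* if their total variation distance is small.

*Step 1: the law of one answer.* Let $\mathcal X$ be the span of the matrices $X$ in the earlier answers, and let $\Pi:=P_{\mathcal X^\perp}$. These answers determine $M$ on $\mathcal X$. Write $M=M_1+\sigma\Gamma'$ with $\Gamma':=\Pi\Gamma\Pi$. Then $M_1$ is determined by $M_0$ and the answers.

Consider the *resampled run*, in which $\Gamma'$ is replaced by a fresh standard Gaussian operator on $\mathcal X^\perp$ before each query. Outside an event of small probability, $\|M_1-M_0\|_{\rm op}$ stays small throughout this run. In particular, (3) applies.

For a query $(V,R)$, put $X^1:=K(M_1)^{-1}R$ and $s:=\|\Pi X^1\|$. If $s=0$, the answer does not involve $\Gamma'$ and $\mathcal X$ does not change. Otherwise put $u:=\Pi X^1/s$ and $g:=\Gamma'X/s$. Then

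$$X=X^1-\sigma sK(M_1)^{-1}Vg,\qquad MX=M_1X+\sigma sg. \tag{17}$$

Also $\Pi X=s(I+\sigma H\Gamma')^{-1}u$, where $H:=\Pi K(M_1)^{-1}V\Pi$.

Let $\Omega$ be the plane rotation taking $u$ to $\Pi X/\|\Pi X\|$. By (17), it is a function of $g$. Consider the map

$$\Gamma'\mapsto\big(g,\ \text{compression of }\Omega^*\Gamma'\Omega\text{ to }u^\perp\big).$$

On the ball of radius $n^3$, this map and its derivative differ by small amounts from the linear isomorphism

$$\Gamma'\mapsto\big(\Gamma'u,\ \text{compression of }\Gamma'\text{ to }u^\perp\big).$$

It is therefore injective there, and the change of variables formula shows that the two image laws are close.

Thus the law of $g$ is close to a Gaussian law with covariance between $I/2$ and $I$. Moreover, resampling the new unobserved block after the query changes the joint law only by a small amount. Removing the resamplings one at a time, we find that the true and the resampled runs are close.

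*Step 2: simulating the resampled run.* One product with $M_0$ per answer tells the simulator $M_1-M_0$. It draws $\Gamma'$ itself, so it can multiply by the current $M$. Three rounds of iterative refinement let it solve systems with coefficient $K(M)$ with relative error at most $\sigma^3n^C$.

The simulator chooses an operator $M_2$ with spectrum in $[1/n,n]$ that agrees with the earlier answers on $\mathcal X$, for instance the one of least norm. It computes $X^2:=K(M_2)^{-1}R$ and $s_2:=\|\Pi X^2\|$. Then

$$X-X^2=K(M)^{-1}V(M_2-M)\Pi X^2. \tag{18}$$

The same identity for the pair $M_1,M_2$, in both orders, gives $n^{-C}s\le s_2\le n^Cs$. If $s_2=0$, the answer is $(X^2,M_2X^2)$.

Otherwise the simulator uses (18) to compute $(X,MX)$ with error at most $\sigma^3n^Cs_2$. It projects the result onto the known affine space

$$\mathcal A:=\{(X,Y):VY+(I-V)X=R,\ \ Y-M_2X\in\mathcal X^\perp\},$$

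which contains the exact answer. It then adds isotropic Gaussian noise parallel to $\mathcal A$, with standard deviation $\sigma^2s_2$ in each coordinate.

The computational error is small relative to this noise. Hence the simulated answer is close in law to the exact answer plus noise.

By (17), $\mathcal A$ is parametrized by $g=(Y-M_1X)/(\sigma s)\in\mathcal X^\perp$. In this coordinate the noise is independent of $g$ and has small mean norm, while $g$ is close in law to a nondegenerate Gaussian. Adding the noise thus changes the law only by a small amount.

Summing over the $t\le n$ queries and choosing $c_1$ large proves the assertion. □

### 5.3 Lower Bound and Convergence Rate

*Proof of Theorem 2.1* First let $m=n$. Draw $(M_0,Z)$ as in Sect. 3.3. Put $M:=M_0+\sigma\Gamma$, with $\Gamma$ independent and conditioned to have norm at most $n^3$. Then $\|M-M_0\|_{\rm op}\le n^{-5}$, and the spectrum of $M$ lies in

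$$[\gamma/2,\,2/\gamma]\subset[n^{-1/2},n^{1/2}].$$

Take a method making $t\le\sqrt n/\log^{17}n$ Newton queries. Replace it by the simulator of Proposition 5.2, and carry out the inexact solves by Proposition 5.1. Add a last spectral query at the traceless part of $\hat X$. The result is a spectral method making at most $CL^9t+1\le T/3$ queries.

Except with negligible probability, all its solves succeed, and (10) holds by Theorem 4.1. Hence (10) holds for the original method with probability at least $1-2/n$. Theorem 3.1 then gives

$$\|\hat X-X^*\|\ge\sqrt T/3>\max\{1,\|X^*\|/4\}. \tag{19}$$

If $m<n$, place the instance of order $m$ in the leading principal block. Extend $Z$ by zero and $M$ by the identity. The solution is $X^*$ extended by zero.

Equation (2) reads $X+V(M-I)X=R$, and $M-I$ acts only on the leading block. So a query is answered by one query to the smaller instance, with $V$ and $R$ compressed to that block. Applying (19) to the leading block of $\hat X$ finishes the proof. □

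We finally return to rates of the order studied in [2]. A splitting method for (1) produces an unconstrained point $X'$ and a pair $X,Y\succeq0$ with $\langle X,Y\rangle=0$. Define its residual and the size of the solution by

$$\mathrm{res}:=\|X'-X\|+\|M(X'-Z)-Y\|,\qquad R^*:=\|X^*\|+\|Y^*\|,$$

where $Y^*:=M(X^*-Z)$. Halpern's iteration for the Peaceman–Rachford map, started at zero, attains $\mathrm{res}=O(R^*/t)$ after $t$ Newton queries, for all $n$ and $\kappa$ [21].

**Corollary 5.1** *For every sufficiently large $t$, there is a distribution on problems (1) with $n=\kappa=O(t^2\log^{34}t)$ under which every randomized method making $t$ Newton queries satisfies*

$$\mathrm{res}\ge\frac{c\,R^*}{t\log^{10}t}$$

*with probability at least $1-2/n$.*

*Proof* Take the least $n\ge m_0$ with $\sqrt n/\log^{17}n\ge t$, and use the instance above. Then $T\le Ct\log^{10}t$. By Theorem 3.1, $\|Y^*\|^2\le(2/\gamma)\|X^*-Z\|_M^2\le CT$, so $R^*\le C\sqrt T$.

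Put $U:=X'-X^*$ and $\rho:=\max\{\|U\|,\|MU\|\}$. By (19) with $\hat X=X'$, we have $\rho\ge\sqrt T/3$ with the stated probability. Since $\langle X-X^*,Y-Y^*\rangle\le0$,

$$\frac\gamma2\rho^2\le\langle U,MU\rangle\le\rho\cdot\mathrm{res}+\mathrm{res}^2.$$

Hence $\mathrm{res}\ge\gamma\rho/4\ge cR^*/T$. □

## 6 Conclusions

For convex quadratic problems over the semidefinite cone, the worst-case number of Newton queries is $\min\{\sqrt n,\sqrt\kappa\}$, up to powers of $\log(n\kappa/\varepsilon)$. Randomization, adaptive weights and exact solves do not improve either exponent. The same therefore holds for every choice of convex regularization or inexactness criterion that is implemented through such queries.

The result counts systems solved one right-hand side at a time, so it does not restrict methods that read the entries of $M$ or of its factors. We have not determined the sharp logarithmic factors, including the dependence on $\varepsilon$.

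The proof also leaves two cases open. It hides each link in the $n$ degrees of freedom of a rank-one matrix, and so gives no matching bound for the nonnegative orthant treated in [2]. It also relies on the graded spectrum of $M_0$, and so does not apply to the equality-constrained Newton systems of linear semidefinite programming.
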